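\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\At}{\mathsf{At}}
\newcommand{\ve}{\ensuremath{\mathrm{ve}}}
\newcommand{\na}{\ensuremath{\mathrm{na}}}
\newcommand{\misig}{\mathsf{MISig}}
\newcommand{\mcsig}{\mathsf{MCSig}}
\newcommand{\len}{\mathsf{len}}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}

\title{An exponential succinctness gap between two ways of forgetting\\ in inconsistent knowledge bases}
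\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thimm and Ribeiro restore the consistency of a propositional knowledge base with two forgetting operators: variable elimination, applied to each formula separately, and a naive operator that treats each occurrence separately. They reduce the naive operator to variable elimination and obtain the same complexity classes for both. We show that there is no polynomial-size translation in the other direction, even if only the minimal inconsistent subsignatures have to be preserved. For every sufficiently large power $n$ of $16$ there is a knowledge base of length $O(n^3)$ over $n$ propositions, made of three systems of parity equations, whose minimal inconsistent subsignatures under variable elimination cannot be obtained under naive forgetting with fewer than $2^{n^{1/8}/\log^3 n}$ distinct subformulas. The bound is unconditional and allows any number of auxiliary propositions, provided that they can be forgotten. If auxiliary propositions may be protected from forgetting, we determine up to a constant factor how many of them a polynomial-size translation of this knowledge base needs.
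\end{abstract}

\section{Introduction}
One way to draw conclusions from contradictory information is to forget propositions until the contradiction disappears \cite{LangMarquis}. Thimm and Ribeiro \cite{TR} base this approach on \emph{maximal consistent subsignatures}, the maximal sets of propositions that can be kept, and on their duals, the \emph{minimal inconsistent subsignatures}. These families also give rise to inconsistency measures \cite{TR,TRPS}. They depend on how one forgets. \emph{Variable elimination} (\ve) lets each formula choose its own value for a forgotten proposition. \emph{Naive forgetting} (\na) lets each occurrence do so, which corresponds to Priest's three-valued logic \cite{Priest}. For instance, the only minimal inconsistent subsignature of $\{(a\vee b)\wedge(a\vee\neg b),\neg a\}$ is $\{a\}$ under \ve, and $\{a,b\}$ under \na. The difference vanishes if we rewrite the first formula as $a$.

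In this paper we ask what such rewriting costs. Thimm and Ribeiro express \na\ through \ve\ with polynomial overhead \cite[Corollary~2]{TR}, and they prove the same complexity classification for both operators \cite[Theorems~2 and~3]{TR}. A converse translation would be useful, since naive forgetting amounts to evaluating truth tables. If every projection of the knowledge base has to be preserved, it is ruled out by the known connection between three-valued evaluation and monotone circuits \cite{IKLLMS}. But the two families of subsignatures, and the measures derived from them, depend only on \emph{which} projections are consistent. A translation that preserves just this has much more freedom. It can give the propositions a new meaning and use the truth values of the kept propositions as nondeterministic guesses. Such guesses can make a knowledge base exponentially smaller than every monotone circuit for its inconsistent subsignatures, so lower bounds for those circuits do not settle the question.

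We prove that the converse translation fails in this weak sense too. A consistent subsignature with $t$ elements supplies only $t$ bits of guesses. We construct knowledge bases for which these bits are of no use, and an entropy argument removes them before a circuit lower bound is applied.

Our contributions are the following.
\begin{enumerate}
\item We define \emph{simulation} between the two operators and show that \ve\ simulates \na\ with linear overhead (Section~\ref{sec:sim}).
\item We construct knowledge bases of length $O(n^3)$ over $n$ propositions from cosets of a linear code. One version has three formulas and involves a random choice; another is explicit and has $n+1$ formulas (Section~\ref{sec:codes}).
\item We prove that, for all large powers $n$ of $16$, simulating either version under \na\ takes at least $2^{n^{1/8}/\log^3n}$ distinct subformulas. No complexity assumption is used (Section~\ref{sec:lower}).
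\item We delimit this result. For the three-formula version and a certain $r=n^{5/8+o(1)}$, the bound survives $r/2000$ propositions that are protected from forgetting, whereas $2r$ of them permit polynomial length. For Horn, dual Horn and Krom formulas, polynomially many distinct subformulas always suffice (Section~\ref{sec:limits}).
\item We derive a size lower bound for theories in Priest's logic (Section~\ref{sec:priest}).
\end{enumerate}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:conc} discusses related work and open questions.

\section{Preliminaries}\label{sec:prelim}
Formulas are built from propositions, $\top$ and $\bot$ with $\wedge$, $\vee$, $\rightarrow$ and $\neg$. A \emph{knowledge base} $K$ is a finite set of formulas, and $\At(K)$ is the set of its propositions. We write $\len(K)$ for the total number of nodes in its syntax trees and $\sub(K)$ for the number of its distinct subformulas. Since $\sub(K)\leq\len(K)$, a lower bound on $\sub$ is the stronger statement: it holds even if repeated subformulas are stored only once.

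We recall the operators of \cite{TR}. Forgetting $a$ in $\phi$ under \ve\ gives the disjunction of the two formulas obtained by substituting $\top$ and $\bot$ for $a$. Under \na\ it gives the disjunction of all formulas obtained by substituting a constant for each occurrence of $a$, where different occurrences may receive different constants. Several propositions are forgotten one after another, and a knowledge base is treated formula by formula.

\begin{definition}
Let $o\in\{\ve,\na\}$ and let $S$ be a set of propositions. The \emph{projection} $K|^o_S$ results from forgetting $\At(K)\setminus S$ under $o$. The set $S$ is \emph{$o$-consistent for $K$} if $K|^o_S$ is satisfiable. The minimal $o$-inconsistent and the maximal $o$-consistent subsets of $\At(K)$ form the families $\misig^o(K)$ and $\mcsig^o(K)$.
\end{definition}
For convenience we allow $S$ to contain propositions outside $\At(K)$; they have no effect.

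A \emph{monotone circuit} has binary $\wedge$- and $\vee$-gates, and its inputs are variables or constants. We identify an input vector with the set of variables that are $1$. A \emph{$p$-random subset} of $U$ contains each element of $U$ independently with probability $p$. Logarithms are to base $2$, and $H$ denotes entropy.

Apart from standard facts about probability, entropy and finite fields, the lower bound uses one external result. This is the spread lemma, which originates in \cite{ALWZ,Rao}.

\begin{lemma}[{\cite[Theorem~3]{BCW}}]\label{lem:spread}
There is a constant $B_0\geq1$ with the following property. Let $\ell\geq2$, $0<p,\varepsilon\leq1/2$ and $\kappa\geq B_0p^{-1}\log(\ell/\varepsilon)$. Let $\cG$ be a family of at least $\kappa^\ell$ subsets of a finite set $U$, each of size $\ell$, such that every nonempty set $T$ is contained in at most $\kappa^{\ell-|T|}$ members. Then a $p$-random subset of $U$ contains a member of $\cG$ with probability greater than $1-\varepsilon$.
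\end{lemma}

\section{Forgetting and simulating}\label{sec:sim}
We begin with a semantic description of each operator. An interpretation $\omega$ satisfies $\phi|^{\ve}_S$ iff some model of $\phi$ agrees with $\omega$ on $S$. Consequently,
\begin{equation}\label{eq:ve}
S\text{ is \ve-consistent for }K\quad\text{iff}\quad\text{there are models }\omega_\phi\models\phi\ (\phi\in K)\text{ that all agree on }S.
\end{equation}
For naive forgetting we use the monotonicity of three-valued evaluation, as in \cite{IKLLMS}.

\begin{lemma}\label{lem:circuit}
For every knowledge base $K$ and interpretation $\omega$ there is a monotone circuit with at most $3\,\sub(K)$ gates that accepts $S$ iff $\omega\not\models K|^{\na}_S$.
\begin{proof}
An \emph{instance} of $\phi$ is obtained by replacing each occurrence of a proposition outside $S$ by some constant. The formula $\phi|^{\na}_S$ is equivalent to the disjunction of all instances. Let $\sT_\phi=1$ if $\omega$ satisfies every instance, let $\sF_\phi=1$ if it satisfies none, and let these values be $0$ otherwise.

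For a proposition $a$ we have $\sT_a=1$ iff $a\in S$ and $\omega\models a$, and $\sF_a=1$ iff $a\in S$ and $\omega\not\models a$. As $\omega$ is fixed, each of these is an input variable or the constant $0$. The values for $\top$ and $\bot$ are constants. The two arguments of a connective are instantiated independently, so
\begin{equation}\label{eq:rec}
\begin{aligned}
\sT_{\neg\phi}&=\sF_\phi, & \sT_{\phi\wedge\psi}&=\sT_\phi\wedge\sT_\psi, & \sT_{\phi\vee\psi}&=\sT_\phi\vee\sT_\psi,\\
\sF_{\neg\phi}&=\sT_\phi, & \sF_{\phi\wedge\psi}&=\sF_\phi\vee\sF_\psi, & \sF_{\phi\vee\psi}&=\sF_\phi\wedge\sF_\psi,
\end{aligned}
\end{equation}
and $\phi\rightarrow\psi$ behaves like $\neg\phi\vee\psi$. This takes at most two gates per distinct subformula. The output $\bigvee_{\phi\in K}\sF_\phi$ takes at most $\sub(K)$ more.
\end{proof}
\end{lemma}

By \eqref{eq:ve} and Lemma~\ref{lem:circuit}, subsets of consistent sets are consistent for both operators. Hence a set is consistent iff it contains no minimal inconsistent subsignature.

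\begin{definition}
Let $o,o'\in\{\ve,\na\}$ and let $P$ be a set of propositions disjoint from $\At(K)$. We say that $(L,o')$ \emph{simulates} $(K,o)$ \emph{with protected set $P$} if, for every $S\subseteq\At(K)$,
\[
S\text{ is $o$-consistent for }K\quad\text{iff}\quad S\cup P\text{ is $o'$-consistent for }L.
\]
If $P=\emptyset$, we omit it.
\end{definition}
The knowledge base $L$ may contain any number of further propositions, and these may take part in further conflicts. Its models need not be related to those of $K$. In particular, $\misig^{o'}(L)=\misig^o(K)$ implies that $(L,o')$ simulates $(K,o)$.

One direction is easy. The reduction in \cite[Corollary~2]{TR} renames the occurrences to be forgotten; the following variant uses a single knowledge base for all subsignatures.

\begin{proposition}\label{prop:easy}
For every $K$ there is $L$ with $\len(L)=O(\len(K))$ and $\misig^{\ve}(L)=\misig^{\na}(K)$.
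\begin{proof}
By \eqref{eq:rec}, passing to negation normal form does not change naive projections up to equivalence. Let $\phi$ be a negation normal form of $\bigwedge K$. Then $\phi|^{\na}_S$ is equivalent to $\phi$ with all literals over propositions outside $S$ replaced by $\top$. Take a new proposition $a'$ for each $a\in\At(K)$. Obtain $\phi^*$ by simultaneously replacing each literal $a$ by $a'\vee\neg a$ and each literal $\neg a$ by $\neg a'\vee\neg a$. Put $L=\{\phi^*\}\cup\At(K)$.

Let $S\subseteq\At(K)$ and let $S'$ be a set of primed propositions. By \eqref{eq:ve}, $S\cup S'$ is \ve-consistent for $L$ iff $\phi^*$ has a model in which all of $S$ is true. Unprimed propositions occur only negatively in $\phi^*$, so those outside $S$ can be taken to be false. What remains of $\phi^*$ is equivalent to a primed copy of $\phi|^{\na}_S$. Thus $S\cup S'$ is \ve-consistent for $L$ iff $S$ is \na-consistent for $K$.
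\end{proof}
\end{proposition}

\section{Knowledge bases from linear codes}\label{sec:codes}
Let $A$ be a set of $n$ propositions, and view interpretations of $A$ as vectors in $\FF_2^A$. For a linear code $C\subseteq\FF_2^A$ and $v\in\FF_2^A$, the coset $C+v$ is the set of models of a conjunction $\phi_{C+v}$ of at most $n$ parity equations. Each equation can be written with length $O(n^2)$, so $\phi_{C+v}$ has length $O(n^3)$. By adding trivial equations if necessary, we assume that it mentions all of $A$.

\begin{definition}
For $V\subseteq\FF_2^A$ with $0\in V$, let $K(C,V)=\{\phi_{C+v}\mid v\in V\}$. A set $S\subseteq A$ is \emph{independent} if $C|_S=\FF_2^S$, where $|_S$ denotes restriction to the coordinates in $S$.
\end{definition}
Each formula of $K(C,V)$ is satisfiable. Two cosets of $C|_S$ meet only if they are equal, so \eqref{eq:ve} gives
\begin{equation}\label{eq:coset}
S\text{ is \ve-consistent for }K(C,V)\quad\text{iff}\quad v|_S\in C|_S\text{ for all }v\in V.
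\end{equation}
This condition can be tested by Gaussian elimination, and every independent set satisfies it.

\begin{example}
Let $C$ consist of the words of even weight over $\{a_1,a_2,a_3\}$, and let $V=\{000,100\}$. The two formulas of $K(C,V)$ say that $a_1\oplus a_2\oplus a_3$ is $0$ and $1$, respectively. Every pair of propositions is independent, and $\{a_1,a_2,a_3\}$ is the only minimal inconsistent subsignature.
\end{example}

We need a code in which large random sets are often independent, although much smaller dependent sets occur in every dense region. From now on $k$ is a sufficiently large integer, and
\[
q=2^k,\qquad n=q^4,\qquad c=\lfloor\sqrt q/k^3\rfloor,\qquad b=\lfloor q/(2ck^2)\rfloor,\qquad d=2cb\leq q/k^2 .
\]
We identify $A$ with $\FF_q^4$. Let $\cQ$ be the $\FF_q$-span of the monomials $x^iy_1^{j_1}y_2^{j_2}y_3^{j_3}$ with $i<d$ and $j_1,j_2,j_3<b$. With the trace map $\Tr:\FF_q\rightarrow\FF_2$, put
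\[
C=\{(\Tr Q(w))_{w\in A}\mid Q\in\cQ\},\qquad r=\dim_{\FF_2}C,\qquad t=\lfloor r/100\rfloor .
\]

\begin{lemma}\label{lem:indep}
\leavevmode
\begin{enumerate}
\item We have $db^3\leq r\leq kdb^3$. In particular, $r=\Omega(q^{5/2}k)$ and $r=n^{5/8+o(1)}$.
\item If $X_1,\ldots,X_t\in A$ are chosen uniformly and independently, then the set $\{X_1,\ldots,X_t\}$ is independent with probability at least $0.99^t$.
\end{enumerate}
\begin{proof}
\leavevmode
\begin{enumerate}
\item The upper bound follows from $|\cQ|=2^{kdb^3}$. Let $(\beta_i)$ and $(\beta_i^*)$ be trace-dual bases of $\FF_q$ over $\FF_2$. Then $Q(w)=\sum_i\beta_i^*\Tr(\beta_iQ(w))$, so the evaluation vector of each $Q\in\cQ$ lies in the $\FF_q$-span of $C$. All individual degrees are below $q$, so these vectors form a space of dimension $db^3$. Hence $r\geq db^3$. Finally, $db^3=2cb^4=(1+o(1))\,q^{5/2}k/8$.
\item Each $w\in A$ defines a coordinate functional on $C$, and a set is independent iff its functionals are linearly independent. Fix an independent set $I$ of size $r$. The space $\cQ$ is closed under translation of the variables, so every translate $I+w$ is independent.

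Given $X_1,\ldots,X_{i-1}$, let $Z$ be the set of points whose functionals lie in the span of theirs. Each translate of $I$ meets $Z$ in at most $t$ points, and a random translate meets it in $r|Z|/n$ points on average. Thus $|Z|/n\leq t/r\leq0.01$. So each $X_i$ leaves the current span with conditional probability at least $0.99$.\qedhere
\end{enumerate}
\end{proof}
\end{lemma}

A \emph{curve} is a set $\Gamma_f=\{(x,f_1(x),f_2(x),f_3(x))\mid x\in\FF_q\}$, where $f_1,f_2,f_3$ are polynomials of degree less than $2c$. An \emph{arc} is a subset of a curve with at least $0.3q$ points. Substituting $f$ into $Q\in\cQ$ gives a polynomial in $x$ of degree less than $d+6cb=4d$. Hence the restriction of a word of $C$ to any curve, indexed by $x$, belongs to
\[
C_0=\{(\Tr g(x))_{x\in\FF_q}\mid \deg g<4d\},\qquad\text{where }|C_0|\leq q^{4d}\leq2^{4q/k}.
\]
There are $u_1,u_2\in\FF_2^{\FF_q}$ such that, for all $g_1,g_2\in C_0$, fewer than $0.3q$ values of $x$ satisfy both $u_1(x)=g_1(x)$ and $u_2(x)=g_2(x)$. Indeed, for random $u_1,u_2$ and fixed $g_1,g_2$, the number of such $x$ is binomial with parameters $q$ and $1/4$. By Hoeffding's inequality and a union bound, the requirement fails with probability at most $2^{8q/k}e^{-q/200}<1$.

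\begin{definition}
Fix such $u_1,u_2$ and define $v_1,v_2\in\FF_2^A$ by $v_i(x,y_1,y_2,y_3)=u_i(x)$. Let $e_w$ be the unit vector at $w$. Put
\[
K_n=K(C,\{0,v_1,v_2\})\qquad\text{and}\qquad K'_n=K(C,\{0\}\cup\{e_w\mid w\in A\}).
\]
\end{definition}
The knowledge base $K_n$ has three formulas and length $O(n^3)$. The knowledge base $K_n'$ has length $O(n^4)$ if its formulas are written out separately, and it involves no random choice. By \eqref{eq:coset}, the \ve-consistent sets of $K'_n$ are exactly the independent sets.

\begin{lemma}\label{lem:arcs}
For both $K_n$ and $K_n'$, every independent set is \ve-consistent and every arc is \ve-inconsistent.
\begin{proof}
The first claim follows from \eqref{eq:coset}. Let $S$ be an arc. If $v_1|_S$ and $v_2|_S$ were in $C|_S$, then two words of $C_0$ would agree with $u_1$ and $u_2$ at $|S|\geq0.3q$ common positions, contrary to the choice of $u_1,u_2$. Moreover, $C|_S$ has at most $|C_0|\leq2^{4q/k}<2^{|S|}$ elements, so $S$ is not independent.
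\end{proof}
\end{lemma}

\section{A lower bound for naive forgetting}\label{sec:lower}
Suppose that $(L,\na)$ simulates one of our knowledge bases. Lemma~\ref{lem:circuit} turns $L$ into a monotone circuit only after an interpretation has been fixed. A single interpretation is guaranteed to work for only about a $2^{-t}$ fraction of the consistent sets of size $t$. This is far below what the circuit lower bound can tolerate. The next lemma improves the fraction by passing to smaller sets inside a dense part of $A$. Its proof adapts the chain-rule argument for finite de Finetti theorems, see \cite{BGK}.

\begin{lemma}\label{lem:entropy}
Let $\cD\subseteq2^A$ be closed under subsets, and let $s$ be a positive integer with $10s\leq t$. Suppose that $\Pr[\{X_1,\ldots,X_t\}\in\cD]\geq2^{-1.1t}$ for uniform and independent $X_1,\ldots,X_t\in A$. Then there is $U\subseteq A$ with $|U|\geq n/3$ such that, for $p=s/(400n)$, a $p$-random subset $W$ of $U$ satisfies
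\[
\Pr[W\in\cD]\geq2^{-1-250s^2/t}.
\]
\begin{proof}
Let $(Z_1,\ldots,Z_t)$ be uniformly distributed over the sequences whose underlying set is in $\cD$. This distribution is invariant under permutations of the positions. For $0\leq j<t$ put
\[
h_j=\log n-H(Z_{j+1}\mid Z_1,\ldots,Z_j).
\]
By symmetry, and since conditioning does not increase entropy, $0\leq h_0\leq h_1\leq\cdots$. The chain rule gives $\sum_jh_j\leq1.1t$. Hence $h_j\leq1.1t/(t-j)<1.25$ for $j\leq t/10$. Let $m=\lfloor t/(10s)\rfloor\geq t/(20s)$. For some $j\in\{0,s,\ldots,(m-1)s\}$ we then have $h_{j+s}-h_j\leq1.25/m\leq25s/t$.

Condition on a value $z$ of $(Z_1,\ldots,Z_j)$. Let $\nu_z$ be the conditional distribution of $(Z_{j+1},\ldots,Z_{j+s})$. Its $s$ marginals are equal to a single distribution $\mu_z$. Define the nonnegative quantities
\[
\alpha(z)=\log n-H(\mu_z),\qquad\tau(z)=sH(\mu_z)-H(\nu_z).
\]
Their expectations are $h_j<1.25$ and $\sum_{i=0}^{s-1}(h_{j+i}-h_j)\leq25s^2/t$. By Markov's inequality and $1.25/1.4+0.1<1$, some $z$ satisfies both $\alpha(z)\leq1.4$ and $\tau(z)\leq250s^2/t$. Fix this $z$ and write $\mu=\mu_z$.

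Let $E\subseteq A^s$ consist of the sequences whose underlying set is in $\cD$. Since $\cD$ is closed under subsets, $\nu_z$ is supported on $E$. Now $\tau(z)$ is the relative entropy of $\nu_z$ with respect to the product distribution $\mu^s$, so Jensen's inequality gives
\[
\mu^s(E)\geq2^{-\tau(z)}\geq2^{-250s^2/t}.
\]

Let $U=\{w\in A\mid\mu(w)\geq1/(100n)\}$, so that $\mu(U)\geq0.99$. The indicator of $U$ has entropy less than $0.09$ under $\mu$, and therefore
\[
H(\mu)\leq0.09+\mu(U)\log|U|+(1-\mu(U))\log n.
\]
If $|U|<n/3$, this yields $\alpha(z)\geq0.99\log3-0.09>1.4$, a contradiction. Hence $|U|\geq n/3$.

Finally, let $N$ be Poisson with mean $s/2$, and let $R$ be the set underlying $N$ independent samples from $\mu$. We have $\Pr[N\leq s]\geq1/2$, so closure under subsets gives $\Pr[R\in\cD]\geq\mu^s(E)/2$. The events $w\in R$ are independent. For $w\in U$ they have probability at least $1-e^{-s/(200n)}\geq p$, because $s\leq n$. We can therefore couple $W$ and $R$ so that $W\subseteq R$, and the claim follows.
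\end{proof}
\end{lemma}

The second ingredient is Razborov's approximation method \cite{Razborov} in its form based on robust sunflowers \cite{Rossman,CKR}. The argument is standard, and \cite[Section~3]{CFMSY} contains a general version. We include a proof for the parameters needed here.

\begin{lemma}\label{lem:approx}
Let $U\subseteq A$, $0<p\leq1/2$ and $\kappa=5B_0cp^{-1}\log n$. Let $W$ be a $p$-random subset of $U$. Let $Y$ be a random subset of $U$ with $\Pr[T\subseteq Y]\leq(8\kappa)^{-|T|}$ whenever $|T|\leq2c$. If a monotone circuit accepts $Y$ with probability at least $1/2$ and rejects $W$ with probability at least $n^{-c}$, then it has at least $2^c$ gates.
\begin{proof}
Put $\varepsilon=n^{-4c}$. Call a family $\cF\subseteq2^U$ \emph{saturated} if it is closed under supersets and contains every $T$ with $|T|\leq2c$ and $\Pr[T\cup W\in\cF]>1-\varepsilon$.

We first show that a saturated family has fewer than $\kappa^\ell$ minimal members of size $\ell$, for $1\leq\ell\leq2c$. Otherwise let $\cG$ be the family of these members. Choose $T$ maximal among the sets of size less than $\ell$ that lie in at least $\kappa^{\ell-|T|}$ members of $\cG$; the empty set is such a set. If $\ell-|T|\geq2$, maximality shows that $\{G\setminus T\mid T\subseteq G\in\cG\}$ satisfies the hypothesis of Lemma~\ref{lem:spread}. So $W$ contains one of its members with probability greater than $1-\varepsilon$. If $\ell-|T|=1$, the same holds because $(1-p)^\kappa<\varepsilon$. Thus $T\in\cF$, although $T$ is a proper subset of a minimal member. This is a contradiction.

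A family that is closed under supersets can be saturated by repeatedly picking a violating set $T$ and adding all its supersets. There are at most $2n^{2c}$ steps. Each increases $\Pr[W\in\cF]$ by
\[
\Pr[T\subseteq W,\ W\notin\cF]\leq\Pr[T\cup W\notin\cF]<\varepsilon,
\]
so the total increase is at most $2n^{-2c}$.

We assign to each node of the circuit an \emph{approximator}, a family closed under supersets whose minimal members have size at most $c$. An input or constant receives the family of sets that it accepts. At a gate we form the union or intersection of the two incoming approximators, saturate it, and keep only the supersets of minimal members of size at most $c$. Before this last step all minimal members have size at most $2c$. Compare the new approximator with the union or intersection. It wrongly gains $W$ with probability at most $2n^{-2c}$, and it wrongly loses $Y$ with probability at most
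\[
\sum_{\ell=c+1}^{2c}\kappa^\ell(8\kappa)^{-\ell}<8^{-c}/7.
\]

Let the circuit have $g$ gates. If the approximator of the output is $2^U$, then $W$ is wrongly gained at some gate whenever the circuit rejects it. Hence $n^{-c}\leq2gn^{-2c}$, and $g\geq n^c/2\geq2^c$. Otherwise this approximator has at most $\kappa^\ell$ minimal members of each size $\ell\geq1$ and none of size $0$. It then contains $Y$ with probability at most $\sum_{\ell\geq1}8^{-\ell}=1/7$. Hence $1/2\leq1/7+g8^{-c}/7$, and again $g\geq2^c$.
\end{proof}
\end{lemma}

The two lemmas combine as follows. Note that the assumption on $\cD$ involves a probability that is much smaller than $2^{-c}$.

\begin{proposition}\label{prop:core}
Let $\cD\subseteq2^A$ be closed under subsets and contain no arc. Suppose that $\Pr[\{X_1,\ldots,X_t\}\in\cD]\geq2^{-1.1t}$ for uniform and independent $X_1,\ldots,X_t\in A$. Then every monotone circuit that rejects exactly the members of $\cD$ has at least $2^c$ gates.
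\begin{proof}
Take $s=qck^2\leq q^{3/2}/k$. Lemma~\ref{lem:indep} gives $t=\Omega(q^{5/2}k)$, so $10s\leq t$ and
\[
\frac{s^2}{t}=c\cdot\frac{q^2ck^4}{t}\leq c\cdot\frac{q^{5/2}k}{t}=O(c).
\]
By Lemma~\ref{lem:entropy} there is $U$ with $|U|\geq n/3$ such that, for $p=ck^2/(400q^3)$, the circuit rejects a $p$-random subset of $U$ with probability at least $2^{-O(c)}\geq n^{-c}$. For this $p$, the number $\kappa$ in Lemma~\ref{lem:approx} equals $8000B_0q^3/k$. So $8\kappa\leq q^3$ for large $k$.

Choose $f_1,f_2,f_3$ uniformly and independently among the polynomials of degree less than $2c$, and let $Y=\Gamma_f\cap U$. The values of $(f_1,f_2,f_3)$ at any $2c$ distinct arguments are independent and uniform in $\FF_q^3$. Hence, for $|T|\leq2c$,
\[
\Pr[T\subseteq Y]\leq q^{-3|T|}\leq(8\kappa)^{-|T|}.
\]
Moreover, $|Y|$ is a sum of $q$ pairwise independent indicators. Its mean is $|U|/q^3\geq q/3$ and its variance is at most $q/4$. Chebyshev's inequality gives $\Pr[|Y|<0.3q]\leq225/q$. Thus $Y$ is an arc, and is accepted, with probability at least $1/2$. Set the inputs outside $U$ to $0$ and apply Lemma~\ref{lem:approx}.
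\end{proof}
\end{proposition}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $n$ be a sufficiently large power of $16$, and let $K\in\{K_n,K_n'\}$. If $(L,\na)$ simulates $(K,\ve)$ with a protected set $P$ of size at most $r/2000$, then
\[
\sub(L)\geq2^{n^{1/8}/\log^3n}.
\]
\begin{proof}
We have $|P|\leq0.06t$. Let $S\subseteq A$ be independent with $|S|\leq t$. By Lemma~\ref{lem:arcs}, $L|^{\na}_{S\cup P}$ is satisfiable. It mentions at most $1.06t$ propositions, so a uniformly random interpretation satisfies it with probability at least $2^{-1.06t}$. Now let $S=\{X_1,\ldots,X_t\}$ be random as in Lemma~\ref{lem:indep}. By averaging, there is a single interpretation $\omega$ for which the family
\[
\cD=\{S\subseteq A\mid\omega\models L|^{\na}_{S\cup P}\}
\]
satisfies $\Pr[\{X_1,\ldots,X_t\}\in\cD]\geq0.99^t\,2^{-1.06t}\geq2^{-1.1t}$.

Take the circuit of Lemma~\ref{lem:circuit} for $L$ and $\omega$. Set its inputs in $P$ to $1$ and all other inputs outside $A$ to $0$. The resulting monotone circuit rejects exactly the members of $\cD$, so $\cD$ is closed under subsets. Every member of $\cD$ is \ve-consistent for $K$, so $\cD$ contains no arc by Lemma~\ref{lem:arcs}. Proposition~\ref{prop:core} gives $3\,\sub(L)\geq2^c$. The claim follows from $c=\lfloor64\,n^{1/8}/\log^3n\rfloor$.
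\end{proof}
\end{theorem}

\begin{corollary}\label{cor:families}
For $n$ and $K$ as in Theorem~\ref{th:main}, every $L$ with $\misig^{\na}(L)=\misig^{\ve}(K)$ or with $\mcsig^{\na}(L)=\mcsig^{\ve}(K)$ satisfies $\sub(L)\geq2^{n^{1/8}/\log^3n}$.
\begin{proof}
In the first case $(L,\na)$ simulates $(K,\ve)$, as noted in Section~\ref{sec:sim}. For the second case, observe that $C$ contains the all-one word. So every singleton is independent and lies in a member of $\mcsig^{\ve}(K)$, which gives $A\subseteq\At(L)$. For either knowledge base, a subset of $A$ is then consistent iff it lies in a member of the common family. Again $(L,\na)$ simulates $(K,\ve)$.
\end{proof}
\end{corollary}
Together with Proposition~\ref{prop:easy}, this shows that \ve\ is strictly more succinct than \na\ as a means of describing minimal inconsistent subsignatures.

\section{Limits of the lower bound}\label{sec:limits}
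For $K_n$, the restriction on the protected set in Theorem~\ref{th:main} is optimal up to a constant factor.

\begin{proposition}\label{prop:protected}
There is $L_n$ with $\len(L_n)=O(nr^2)$ such that $(L_n,\na)$ simulates $(K_n,\ve)$ with a protected set of size $2r$.
\begin{proof}
Fix a basis of $C$. Let $P$ consist of two blocks of $r$ new propositions, read as the coefficients of two words $z_1,z_2\in C$. For $w\in A$, the statement ``$z_1(w)=v_1(w)$ and $z_2(w)=v_2(w)$'' consists of two parity equations over $P$. Write it as a formula $\chi_w$ of length $O(r^2)$, and put
\[
L_n=\{w,\ \neg w\vee\chi_w\mid w\in A\}.
\]
In the projection onto $S\cup P$, the two formulas for $w$ become tautologies if $w\notin S$ and are unchanged if $w\in S$. So $S\cup P$ is \na-consistent for $L_n$ iff $v_1|_S,v_2|_S\in C|_S$. This is condition \eqref{eq:coset}.
\end{proof}
\end{proposition}

The next example shows why a monotone circuit lower bound for the family of inconsistent subsignatures would not have been enough.

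\begin{example}\label{ex:guess}
Take any monotone circuit that accepts exactly the \na-inconsistent sets of $L_n$, and set its inputs in $P$ to $1$. It now rejects exactly the \ve-consistent sets of $K_n$. By Lemmas~\ref{lem:indep} and~\ref{lem:arcs} and Proposition~\ref{prop:core}, it has at least $2^c$ gates. Yet $L_n$ has polynomial length.
\end{example}

Systems of parity equations form one of the classical tractable classes of formulas. For the other three, Horn, dual Horn and Krom (2-CNF) formulas, no comparable lower bound on $\sub$ is possible. The proof uses two familiar devices: prime implicates for forgetting \cite{LLM}, and monotone circuits for unit propagation \cite{BKNW}.

\begin{proposition}\label{prop:horn}
Let each formula of $K$ be a Horn, dual Horn or Krom formula. Then there is $L$, with $\sub(L)$ polynomial in $\len(K)$, such that $L|^{\na}_S\equiv K|^{\ve}_S$ for every $S$.
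\begin{proof}
We translate each $\phi\in K$ separately. In the notation of Lemma~\ref{lem:circuit}, we need $\psi$ such that $\sF_\psi=1$ iff $\omega|_S$ does not extend to a model of $\phi$.

If $\phi$ is Krom, let $\psi$ be the conjunction of its prime implicates, each of which has at most two literals. A partial interpretation fails to extend iff it makes all literals of some prime implicate false, which is the condition $\sF_\psi=1$.

Let $\phi$ be Horn with $m$ propositions. Write its clauses as $R\rightarrow a$ or $R\rightarrow\bot$, where $R$ is a set of propositions. Define $\theta_a^0=\neg a$ and
\[
\theta_a^{i+1}=\theta_a^i\wedge\bigwedge_{(R\rightarrow a)\in\phi}\ \bigvee_{a'\in R}\theta_{a'}^i,
\qquad
\psi=\bigwedge_{a\in\At(\phi)}(a\vee\theta_a^m)\ \wedge\bigwedge_{(R\rightarrow\bot)\in\phi}\ \bigvee_{a'\in R}\theta_{a'}^m .
\]
By \eqref{eq:rec}, $\sF_{\theta_a^i}=1$ iff $a$ is derived in at most $i$ rounds of forward chaining from the propositions of $S$ that are true under $\omega$. Thus $\sF_\psi=1$ iff forward chaining derives a false proposition of $S$ or the whole body of a clause $R\rightarrow\bot$. This is exactly when $\omega|_S$ does not extend. The formula $\psi$ has $O(m\cdot\len(\phi))$ distinct subformulas. The dual Horn case follows by exchanging polarities.
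\end{proof}
\end{proposition}

\section{Consequences for paraconsistent reasoning}\label{sec:priest}
Priest's logic \cite{Priest} has the truth values $F<B<T$, where $B$ stands for ``both''. Conjunction is minimum, disjunction is maximum, and negation exchanges $T$ and $F$ and fixes $B$. A \emph{model} gives every formula of the knowledge base the value $T$ or $B$. Its \emph{$B$-set} is the set of propositions with value $B$, and it is \emph{minimal} if no model has a strictly smaller $B$-set. Thimm and Ribeiro relate these models to naive forgetting \cite[Lemma~2]{TR}. Our lower bound therefore limits which families of $B$-sets a small theory can have, even among families that are recognisable in polynomial time.

\begin{corollary}
Let $n$ be a sufficiently large power of $16$ and let $\At(L)=A$. Suppose that the $B$-sets of the minimal three-valued models of $L$ are exactly the complements of the maximal independent sets of $C$. Then $\sub(L)\geq2^{n^{1/8}/\log^3n}$.
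\begin{proof}
Consider the three-valued interpretation that agrees with $\omega$ on $S$ and is $B$ elsewhere. By \eqref{eq:rec}, it gives $\phi$ the value $T$ iff $\sT_\phi=1$, and the value $F$ iff $\sF_\phi=1$. So it is a model of $L$ iff $\omega\models L|^{\na}_S$. The $B$-sets of minimal models are therefore the complements of the members of $\mcsig^{\na}(L)$. Hence $\mcsig^{\na}(L)=\mcsig^{\ve}(K_n')$, and Corollary~\ref{cor:families} applies.
\end{proof}
\end{corollary}

\section{Summary and conclusion}\label{sec:conc}
Variable elimination and naive forgetting lead to the same complexity classes, but they differ in what they can describe concisely. Variable elimination reproduces the minimal inconsistent subsignatures of naive forgetting at linear cost. In the other direction, three systems of parity equations over $n$ propositions can force $2^{n^{1/8}/\log^3n}$ distinct subformulas. The proof of Theorem~\ref{th:main} uses only two properties of naive forgetting: a projection mentions only the kept propositions, and the circuits of Lemma~\ref{lem:circuit} exist. Up to a constant factor in the exponent, the bound thus holds for every forgetting operator that has such circuits of polynomial size. Deleting all formulas that mention a forgotten proposition is one example.

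The closest earlier work concerns hazard-free circuits and constraint propagation. Ikenmeyer et al.\ \cite{IKLLMS} obtain exponential lower bounds for circuits whose three-valued evaluation is exact, and Bessiere et al.\ \cite{BKNW} obtain superpolynomial lower bounds for CNF encodings of consistency checkers. Both reduce to monotone circuits, and both require the correct answer on each given partial assignment. A simulation only has to be correct about whether \emph{some} assignment to $S$ is a model. Example~\ref{ex:guess} shows that this additional quantifier can save an exponential factor.

Within monotone circuit complexity, Harnik and Raz \cite{HarnikRaz} and Cavalar, Kumar and Rossman \cite{CKR} play sets with bounded independence, such as graphs of polynomials, against random sets. We follow them in this choice of test distributions. Cavalar et al.\ \cite{CFMSY} prove a bound of $2^{n^{1/3-o(1)}}$ for the spanning sets of a binary matroid, and Sheshadri \cite{Sheshadri} improves the exponent to $\Omega(\sqrt n)$. These exponents are larger than ours, but they concern circuits without guesses, and we claim no improvement for that model. What is new here is a bound that withstands one guessed bit per kept proposition. It comes from combining Lemma~\ref{lem:entropy} with a code whose dimension exceeds the square of the length of its curves.

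Several questions remain. We have no reason to think that the exponent $1/8$ is optimal. We do not know whether two systems of parity equations already force a superpolynomial simulation. Finally, our bounds concern the families of subsignatures. They do not cover translations that may change these families and only have to preserve the inference relations of \cite{TR}.

\bigskip
\noindent\textbf{Correction.} Item~2 of the list of contributions gives the length $O(n^3)$ for both versions. That bound holds for the three-formula version $K_n$. The explicit version $K_n'$ has length $O(n^4)$, as stated in Section~\ref{sec:codes}. No theorem or proof is affected.

\end{document}
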